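# Density of phase retrieval dual frames for filter banks and Gabor systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A redundant frame has many duals, and one may look among them for a dual that recovers signals from the magnitudes of their coefficients. Are such duals dense when the space is infinite dimensional and the dual must keep the translation structure of the frame? How much redundancy does this require? We answer these questions for filter bank frames of $\ell^2(\mathbb Z)$ with $m$ summable filters and step $n$, apart from one critical value of $m$. In the complex case, the phase retrieval dual filter banks form a dense $G_\delta$ set if $m>4n$, and they are not dense if $m<4n$. In the real case the threshold is $2n$. The proof rests on a translation invariant counterpart of the $4n-4$ theorem: $4n+1$ generic complex filters of arbitrary finite length determine every sequence, up to a unimodular constant, on each translate of their support by a multiple of $n$. The number $4n+1$ is optimal. We also prove that phase retrieval duals are dense for Gabor frames of $L^2(\mathbb R^d)$ with sufficiently many windows, on every lattice.

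## 1. Introduction and Preliminaries

The frame theoretic study of phase retrieval began with Balan, Casazza and Edidin [3]. Its basic existence theorems say that a generic finite frame with enough vectors does phase retrieval. The frames used in signal processing are far from generic, since they consist of the translates of a few generators. We first recall the finite dimensional facts and then formulate the problem for such frames.

Throughout, $\mathbb K$ is $\mathbb R$ or $\mathbb C$, $I_m=\{1,\dots,m\}$, and
$$\kappa=2\ \text{ if }\mathbb K=\mathbb R,\qquad \kappa=4\ \text{ if }\mathbb K=\mathbb C .$$
A property of finitely many real or complex parameters is *generic* if it holds outside the zero set of a nonzero real polynomial.

A family $\Phi=\{\phi_j\}$ in a Hilbert space $\mathcal H$ is a *frame* if $\sum_j|\langle f,\phi_j\rangle|^2$ is bounded above and below by positive multiples of $\|f\|^2$. A frame $\{\psi_j\}$ is a *dual* of $\Phi$ if $f=\sum_j\langle f,\psi_j\rangle\phi_j$ for all $f$.

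**Definition 1.1.** A family $\{\psi_j\}$ *does phase retrieval* if $|\langle f,\psi_j\rangle|=|\langle g,\psi_j\rangle|$ for all $j$ implies $f=\theta g$ with $|\theta|=1$.

This property is preserved when an invertible operator is applied to the family [3].

**Theorem 1.2** ([3, 7]). *A generic family of $m$ vectors does phase retrieval in $\mathbb R^n$ if $m\ge 2n-1$, and in $\mathbb C^n$ if $m\ge 4n-4$.*

Arabyani-Neyshaburi, Arefijamaal and Kamyabi-Gol [2] asked whether the phase retrieval duals of a phase retrieval frame are dense among all its duals. They proved the following case.

**Theorem 1.3** ([2]). *For a phase retrieval frame of $2n-1$ vectors in $\mathbb R^n$, the phase retrieval duals are open and dense in the set of all duals.*

We study their question for frames generated by translations.

**Definition 1.4.** The *filter bank* with filters $\psi_1,\dots,\psi_m\in\ell^1(\mathbb Z,\mathbb K)$ and step $n$ is the family
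$$\psi_{i,k}=\psi_i(\cdot-nk),\qquad i\in I_m,\ k\in\mathbb Z .$$
Its *redundancy* is $m/n$. If a filter bank $\Phi$ is a frame for $\ell^2(\mathbb Z,\mathbb K)$, then $D_\Phi$ denotes the set of its duals that are filter banks with the same $m$ and $n$, with the metric of $\ell^1(\mathbb Z)^m$. The subset of those that do phase retrieval is $PD_\Phi$.

The coefficients $\langle f,\psi_{i,k}\rangle$ also make sense for bounded $f$, and for arbitrary sequences $f$ when the filters have finite length.

In infinite dimensions, Cahill, Casazza and Daubechies [5] showed that an arbitrarily small perturbation destroys phase retrieval. The positive results closest to ours use special generators, exclude some signals, or need a redundancy that grows with the length of the generators.

- For real signals, any sampling density above $2$ suffices in the Paley–Wiener space and in the Gaussian shift-invariant space [20, 10]. For real generators of support length $L$, the rate $2L-1$ suffices for nonseparable signals [6].
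- For complex signals, Pohl, Yang and Boche [18] constructed systems of redundancy $4$ that recover all signals outside a set of first category. They remove the exceptional set by adding a known reference signal.
- Iwen, Preskitt, Saab and Viswanathan [14] use $2L-1$ filters of length $L$ and step $1$ to recover the products $f(y)\overline{f(z)}$ with $|y-z|<L$. Their recovery is linear and stable.
- No Gabor system with one window on a lattice does phase retrieval in $L^2(\mathbb R)$ [12]. Four combinations of the first two Hermite functions do so at density at least $4$ [13], and even at density above $2$ [19].

Our main result is that **$PD_\Phi$ is a dense $G_\delta$ subset of $D_\Phi$ if $m>\kappa n$, and is not dense if $m<\kappa n$.** This holds for every filter bank frame $\Phi$, whether or not $\Phi$ itself does phase retrieval. The positive part comes from an analogue of Theorem 1.2 for $\kappa n+1$ generic filters of finite length. For example, five generic complex filters determine the same products as the $2L-1$ filters of [14], for every $L$ and every signal. All our results concern uniqueness and make no claim about stability.

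As in [4, 7], we lift the problem to matrices of rank at most two and complexify it. The dimension count of [7] then breaks down, because the signal has infinitely many coordinates and each filter coefficient occurs in infinitely many equations. We separate these equations by a valuation. Initial forms with respect to valuations are standard in tropical geometry [17]. Our bookkeeping of first and last nonzero coordinates is in the spirit of limit linear series [8], and the real case is close to constructions of superregular matrices for convolutional codes [1]. The main new step is the count for matrices of rank two in Lemmas 2.2 and 2.3.

Section 2 treats filters of finite length and shows by examples that $\kappa n+1$ is optimal. Section 3 proves the density theorem for dual filter banks. Section 4 extends its positive part, with a larger constant, to Gabor frames.

## 2. Filters of Finite Length

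In this section the filters are supported in $\{0,\dots,L-1\}$, where $L\ge n$. Thus $\psi_{i,k}$ is supported in
$$W_k=\{nk,\dots,nk+L-1\}.$$
We prove that generic filters determine every sequence on each $W_k$. We begin with a lower and an upper bound for a transcendence degree.

Let $\Bbbk\supseteq\mathbb C$ be a field. For a nonzero vector or matrix $X$ over $\Bbbk$, let $t(X)$ be the transcendence degree over $\mathbb C$ of the field generated by the ratios of its entries. For a subspace $U$, let $t(U)$ be the least transcendence degree over $\mathbb C$ of a field containing the entries of a basis of $U$.

**Lemma 2.1.** *Let $X\ne0$ be an $L\times L$ matrix over $\Bbbk$. Suppose that $a_i^TXb_i=0$ for $i\in I_m$, where the $2mL$ entries of the vectors $a_i,b_i\in\Bbbk^L$ are algebraically independent over $\mathbb C$. Then $t(X)\ge m$. The same holds if $b_i=a_i$, the $mL$ entries of the $a_i$ are algebraically independent, and $X$ has rank one.*

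*Proof.* Let $E$ be the field generated by the ratios of the entries of $X$. For each $i$, the entries of $a_i,b_i$ satisfy a nonzero polynomial relation over $E$. Hence $2mL\le t(X)+m(2L-1)$. In the second case the quadratic form of $X$ is a product of two nonzero linear forms, so $mL\le t(X)+m(L-1)$. ∎

Let $J\subset\mathbb Z$ be a finite interval. For $0\ne u\in\Bbbk^J$, let $\alpha(u)$ and $\beta(u)$ be the first and last points of its support. Then $t(u)\le\beta(u)-\alpha(u)$.

On a two dimensional subspace $U\subseteq\Bbbk^J$, the function $\alpha$ takes exactly two values $\alpha_1<\alpha_2$, and $\beta$ takes exactly two values $\beta_1<\beta_2$. Restriction to $\{\alpha_1,\alpha_2\}$ is injective on $U$, and so is restriction to $\{\beta_1,\beta_2\}$. Put
$$d(U)=(\beta_1-\alpha_1)+(\beta_2-\alpha_2).$$

Let $\tilde U$ be a second such subspace, with numbers $\tilde\alpha_j,\tilde\beta_j$. Let $0\ne X\in U\otimes\tilde U$, so that the columns of $X$ lie in $U$ and its rows lie in $\tilde U$. Define
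$$\mu^+=\max\{i+j: X(\beta_i,\tilde\beta_j)\ne0\},\qquad T^+=\beta_1+\beta_2+\tilde\beta_1+\tilde\beta_2+\mu^+,$$
$$\mu^-=\min\{i+j: X(\alpha_i,\tilde\alpha_j)\ne0\},\qquad T^-=\alpha_1+\alpha_2+\tilde\alpha_1+\tilde\alpha_2+\mu^- .$$
The two $2\times2$ submatrices used here have the same rank as $X$. If this rank is two, then $\mu^-\le3\le\mu^+$, and $\mu^\pm=3$ forces both off-diagonal entries of the corresponding submatrix to be nonzero.

**Lemma 2.2.** *With this notation, $t(X)\le T^+-T^-+\operatorname{rank}X-1$.*

*Proof.* Choose $u',u''\in U$ with $\beta(u')=\beta_1$ and $\alpha(u'')=\alpha_2$. They are supported in $[\alpha_1,\beta_1]$ and $[\alpha_2,\beta_2]$ respectively, so $\alpha_j\le\beta_j$. If they are independent, then $t(U)\le d(U)$. Otherwise we call $U$ *degenerate*. In that case $u'$ is supported in $[\alpha_2,\beta_1]$, and a second basis vector can be chosen to vanish at $\alpha_2$. Therefore
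$$t(U)\le(\beta_1-\alpha_2)+(\beta_2-\alpha_1-1)=d(U)-1 .$$

Suppose $X$ has rank two. It vanishes at $(\beta_2,\tilde\beta_2)$ if $\mu^+=3$, and at $(\alpha_1,\tilde\alpha_1)$ if $\mu^-=3$. These are $e=2-(\mu^+-\mu^-)$ nontrivial linear conditions on the four dimensional space $U\otimes\tilde U$. The kernels in $U$ of evaluation at $\beta_2$ and at $\alpha_1$ are spanned by $u'$ and $u''$. So the two conditions are independent unless both $U$ and $\tilde U$ are degenerate. In that exceptional case we lose one condition, but the bound for $t(U)+t(\tilde U)$ drops by two. In all cases
$$t(X)\le d(U)+d(\tilde U)+3-e=T^+-T^-+1 .$$

Suppose now that $X=u\otimes\tilde u$, with $\beta(u)=\beta_i$ and $\alpha(u)=\alpha_{i'}$. Then $t(u)\le d(U)+i-i'$, as the three possible cases show:

- If $i=i'$, then $t(u)\le\beta_i-\alpha_i\le d(U)$.
- If $(i,i')=(1,2)$, then $t(u)\le\beta_1-\alpha_2\le d(U)-1$.
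- If $(i,i')=(2,1)$, then $t(u)\le t(U)+1\le d(U)+1$.

Likewise $t(\tilde u)\le d(\tilde U)+j-j'$, where $\beta(\tilde u)=\tilde\beta_j$ and $\alpha(\tilde u)=\tilde\alpha_{j'}$. Since $\mu^+=i+j$ and $\mu^-=i'+j'$, adding gives $t(X)\le T^+-T^-$. ∎

Next, let $F\supseteq\mathbb C$ be a field with a real valuation $\nu$ that is trivial on $\mathbb C$, and let $\Bbbk$ be its residue field. The *reduction* of a nonzero vector or matrix over $F$ is obtained by dividing by an entry of least valuation and passing to $\Bbbk$. It is defined up to a nonzero scalar, and its support consists of the entries of least valuation.

The reductions of the vectors of a subspace, together with $0$, form a subspace of the same dimension over $\Bbbk$. To see this, choose a basis matrix in which a maximal minor of least valuation is the identity. By Cramer's rule, all its entries then have nonnegative valuation.

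Fix $\sigma,\tau\in F$ with $\nu(\sigma)=1$ and $\nu(\tau)=\sqrt2$, and a strictly convex function $w:\mathbb Z\to\mathbb Z$. For nonzero $u,\tilde u\in F^J$ and $Q\in F^{J\times J}$, let $u_k$, $\tilde u_k$ and $Q_k$ be the reductions of
$$\sigma^{w(y-nk)}u(y),\qquad \tau^{w(z-nk)}\tilde u(z),\qquad \sigma^{w(y-nk)}\tau^{w(z-nk)}Q(y,z). \tag{2.1}$$
If $V$ and $\tilde V$ are the column and row spaces of $Q$, define $V_k$ and $\tilde V_k$ in the same way. Then $Q_k\in V_k\otimes\tilde V_k$. When $Q$ has rank two, we write $\mu_k^\pm$ and $T_k^\pm$ for the numbers attached to $(V_k,\tilde V_k,Q_k)$. Note that $Q_k$ may have rank one.

**Lemma 2.3.** *The following hold for every $k$.*

*(i) $\beta(u_k)\le\alpha(u_{k+1})$, and likewise for $\tilde u$.*

*(ii) If $Q$ has rank two, then $\beta_j(V_k)\le\alpha_j(V_{k+1})$ for $j=1,2$, and likewise for $\tilde V$.*

*(iii) If $Q$ has rank two, then $T_k^+\le T_{k+1}^-$. The inequality is strict if both $Q_k$ and $Q_{k+1}$ have rank two.*

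*Proof.* The function $h(y)=w(y-nk-n)-w(y-nk)$ is integer valued and strictly decreasing. Let $y\in\operatorname{supp}u_k$ and $y'\in\operatorname{supp}u_{k+1}$. Adding the two inequalities that express minimality of the valuations gives $h(y')\le h(y)$. Hence $y'\ge y$, which proves (i).

For (ii) with $j=1$, apply (i) to a vector $u\in V$ with $\alpha(u_{k+1})=\alpha_1(V_{k+1})$. For $j=2$, apply it to a vector with $\beta(u_k)=\beta_2(V_k)$.

For (iii), the same addition shows that
$$h(y')+\sqrt2\,h(z')\le h(y)+\sqrt2\,h(z)\quad\text{if } Q_k(y,z)\ne0\text{ and }Q_{k+1}(y',z')\ne0. \tag{2.2}$$
In particular, two such entries satisfy
$$y'>y,\quad\text{or}\quad z'>z,\quad\text{or}\quad (y',z')=(y,z). \tag{2.3}$$
Write $p_j=\beta_j(V_k)$, $q_j=\beta_j(\tilde V_k)$, $p_j'=\alpha_j(V_{k+1})$ and $q_j'=\alpha_j(\tilde V_{k+1})$. By (ii), all four terms of
$$s=(p_1'-p_1)+(p_2'-p_2)+(q_1'-q_1)+(q_2'-q_2)$$
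are nonnegative. The first two add up to at least $2$ if $p_1'\ge p_2$, and to at least $4$ if $p_1'>p_2$. The same holds for the last two. Put $\gamma=\mu_k^+-\mu_{k+1}^-$, so that $T_{k+1}^--T_k^+=s-\gamma$. There is nothing to prove if $\gamma<0$.

*Case 1: $\gamma=2$.* Apply (2.3) to $(p_2,q_2)$ and $(p_1',q_1')$. Each alternative gives $s\ge4$.

*Case 2: $\gamma=1$.* Here $(\mu_k^+,\mu_{k+1}^-)$ is $(4,3)$ or $(3,2)$. If $s=0$, entries attaining $\mu_k^+$ and $\mu_{k+1}^-$ contradict (2.3). Thus $s\ge1$.

Suppose that both ranks are two and $s=1$. By symmetry we may assume $q_j'=q_j$ for $j=1,2$. For $(4,3)$, apply (2.3) to $(p_2,q_2)$ and $(p_1',q_2')$. For $(3,2)$, apply it to $(p_2,q_1)$ and $(p_1',q_1')$. Either way $p_1'\ge p_2$, so $s\ge2$, a contradiction.

*Case 3: $\gamma=0$.* We only have to exclude $s=0$ when both ranks are two. In that situation $\mu_k^+=\mu_{k+1}^-=3$. Hence $(p_1,q_2)$ and $(p_2,q_1)$ lie in the supports of both $Q_k$ and $Q_{k+1}$. Using (2.2) in both directions gives
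$$h(p_1)-h(p_2)=\sqrt2\,\big(h(q_1)-h(q_2)\big).$$
Both differences are nonzero integers, so this is impossible. ∎

We can now prove the analogue of Theorem 1.2.

**Theorem 2.4.** *Let $m\ge\kappa n+1$ and $L\ge n$. Generic filters $\psi_1,\dots,\psi_m\in\mathbb K^L$ have the following property. If $f,g:\mathbb Z\to\mathbb K$ are arbitrary sequences with*
$$|\langle f,\psi_{i,k}\rangle|=|\langle g,\psi_{i,k}\rangle|\qquad(i\in I_m,\ k\in\mathbb Z),$$
*then for every $k$ there is a unimodular $\theta_k$ such that $f=\theta_kg$ on $W_k$.*

*Proof.* By translation it suffices to treat $W_0$. We use only the measurements with $|k|\le8L$.

In the complex case put $Q=f\otimes\bar f-g\otimes\bar g$, $a_i=\bar\psi_i$ and $b_i=\psi_i$. In the real case put $Q=(f+g)\otimes(f-g)$ and $a_i=b_i=\psi_i$. Then $\operatorname{rank}Q\le\kappa/2$ and
$$\sum_{y,z\in W_k}a_i(y-nk)\,b_i(z-nk)\,Q(y,z)=0\qquad(i\in I_m,\ |k|\le8L). \tag{2.4}$$
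We must show that $Q$ vanishes on $W_0\times W_0$.

*Step 1: independent coefficients.* Regard (2.4) as a system in complex unknowns $a,b,Q$, with $b=a$ in the real case. Here $Q$ is a finite matrix indexed by $\bigcup_{|k|\le8L}W_k$, has rank at most $\kappa/2$, and is nonzero on $W_0\times W_0$. The solutions form a quasi-affine variety.

It suffices to show that the filter coefficients satisfy a nonzero polynomial relation on each irreducible component. Indeed, the product of these relations, evaluated at $(\bar\psi,\psi)$ or at $\psi$, is a nonzero polynomial function that vanishes at all exceptional filters.

Suppose some component admits no such relation. Over its function field we then have a solution of (2.4) whose filter coefficients are algebraically independent over $\mathbb C$.

*Step 2: a valuation.* Adjoin indeterminates $\sigma,\tau$ to that field and call the result $F$. The elements
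$$\hat a_i(s)=\sigma^{-s^2}a_i(s),\qquad \hat b_i(s)=\tau^{-s^2}b_i(s),\qquad \sigma,\qquad\tau$$
are algebraically independent over $\mathbb C$. Put $E=\mathbb C(\hat a,\hat b)$. Give $E(\sigma,\tau)$ the valuation that is trivial on $E$ and satisfies $\nu(\sigma)=1$, $\nu(\tau)=\sqrt2$. A real valuation extends to a real valuation of any extension field, so we extend $\nu$ to $F$. The residue field contains $E$. In the real case we adjoin only $\sigma$ and put $\tau=\sigma$; only part (i) of Lemma 2.3 will then be used.

Let $[k_0,k_1]\ni0$ be the maximal interval in $[-8L,8L]$ such that $Q$ is nonzero on $W_k\times W_k$ for all its elements $k$. Put $K=k_1-k_0+1$ and $\ell=L-n$. Restrict $Q$ to $J\times J$, where
$$J=W_{k_0}\cup\dots\cup W_{k_1},\qquad |J|=nK+\ell .$$
Let $J_0$ and $J_1$ consist of the first and the last $\ell$ points of $J$. They lie in $W_{k_0-1}$ and $W_{k_1+1}$ respectively. By maximality,
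$$K\le8L\quad\Longrightarrow\quad Q=0\ \text{ on }J_0\times J_0\text{ and on }J_1\times J_1. \tag{2.5}$$

Form the reductions (2.1) with
$$w(s)=s^2+M\operatorname{dist}(s,W_0),$$
where $M$ is a large integer. For $k_0\le k\le k_1$, the matrix $Q_k$ is then supported in $W_k\times W_k$. Reducing (2.4) shows that $Q_k$ satisfies the $m$ equations with index $k$, with $\hat a_i,\hat b_i$ in place of $a_i,b_i$. Lemma 2.1 gives
$$t(Q_k)\ge m\qquad(k_0\le k\le k_1). \tag{2.6}$$

*Step 3: rank one.* Suppose $Q=u\otimes\tilde u$ on $J\times J$, so that $Q_k=u_k\otimes\tilde u_k$. By (2.6) and Lemma 2.3(i),
$$mK\le\sum_k\big(t(u_k)+t(\tilde u_k)\big)\le\beta(u)-\alpha(u)+\beta(\tilde u)-\alpha(\tilde u)\le2(nK+\ell-1).$$
Since $m\ge2n+1$, we get $K<2L$, and (2.5) applies. Thus one of $u,\tilde u$ vanishes on $J_0$, and one of them vanishes on $J_1$. This improves the last bound by $2\ell$. We obtain $mK\le2nK-2$, a contradiction. This completes the real case.

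*Step 4: rank two.* Sum the bounds of Lemma 2.2 over $k$ and use Lemma 2.3(iii). Each $Q_k$ of rank two adds $1$, and each pair of consecutive such matrices saves $1$. The net addition is the number of maximal strings of consecutive matrices of rank two, which is at most $(K+1)/2$. Hence
$$mK\le T_{k_1}^+-T_{k_0}^-+\frac{K+1}2\le4(nK+\ell-1)+2+\frac{K+1}2. \tag{2.7}$$
Since $m\ge4n+1$, we get $K<8L$, and (2.5) applies again.

By Sylvester's rank inequality, $\dim V|_{J_0}+\dim\tilde V|_{J_0}\le2$. The subspace of $V$ that vanishes on $J_0$ reduces to a subspace of $V_{k_0}$ that has the same dimension and vanishes on $J_0$. So at most $\dim V|_{J_0}$ of the numbers $\alpha_j(V_{k_0})$ lie in $J_0$, and similarly for $\tilde V$. Therefore at least two of the four positions in $T_{k_0}^-$ lie outside $J_0$.

In the same way, at least two of the four positions in $T_{k_1}^+$ lie outside $J_1$. This improves (2.7) by $4\ell$:
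$$(4n+1)K\le4nK-2+\frac{K+1}2 .$$
This is impossible, and the proof is complete. ∎

**Corollary 2.5.** *Let $L\le N$. For five generic filters in $\mathbb C^L$, the $5N$ magnitudes of their cyclic correlations with any $x\in\mathbb C^N$ determine $x(y)\overline{x(z)}$ for all $y,z$ at cyclic distance less than $L$. For five generic masks $d_i\in\mathbb C^N$, the magnitudes of the discrete Fourier transforms of the products $d_ix$ determine every $x\in\mathbb C^N$ up to a unimodular constant.*

*Proof.* Apply Theorem 2.4 with $n=1$ to periodic sequences. For the second statement take $L=N$, and use that the Fourier transform turns products into cyclic convolutions. ∎

### 2.1. Examples

The following examples show that Theorem 2.4 fails for $m=\kappa n$.

**Example 2.6.** Let $\mathbb K=\mathbb R$, $m=2n$ and $L>n$. Generically, the $n\times L$ matrix of the first $n$ filters has invertible first and last $n\times n$ blocks. A nonzero vector in its kernel therefore extends recursively from $W_0$ to a sequence $u$ annihilated by all $\psi_{i,k}$ with $i\le n$. The other $n$ filters give a sequence $\tilde u$ in the same way. Then $u+\tilde u$ and $u-\tilde u$ have the same measurements, but they do not agree up to sign on $W_0$.

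**Example 2.7.** Let $\mathbb K=\mathbb C$, $m=4n$ and $L\ge4n$. For $0\le r<n$ put $f(nk+r)=\lambda^kx_r$ and $g(nk+r)=(\lambda')^kx_r'$, where
$$\lambda=e^{\gamma+\mathrm i\theta},\qquad\lambda'=-e^{\gamma+\mathrm i\theta'},\qquad x_0=1,\qquad x_0'=e^\rho .$$
The real numbers $\rho,\gamma,\theta,\theta'$ and the remaining complex coordinates give $4n$ real parameters. The measurements agree if
$$\log|P_i(\lambda)x|-\log|P_i(\lambda')x'|=0\qquad(i\in I_{4n}),$$
where $P_i(\lambda)$ is the row vector with entries $\sum_j\overline{\psi_i(nj+r)}\lambda^j$.

The values and derivatives of $P_i$ at $\pm1$ can be prescribed freely. Take the entry with $r=0$ of $P_i(\pm1)$ to be $1$. The equations then hold when all parameters are zero, and the differential of each is $-d\rho$ plus an arbitrary linear form in the other $4n-1$ parameters. So the Jacobian can be made invertible. By the implicit function theorem, an open set of filters admits solutions with $\lambda\ne\lambda'$. Such $f$ and $g$ are not proportional on $W_0$.

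## 3. Phase Retrieval Dual Filter Banks

In this section we determine when $PD_\Phi$ is dense in $D_\Phi$, for $m\ne\kappa n$. We first show that this depends only on $m$ and $n$.

Identify a sequence $f$ with the vector of its components $f_r(k)=f(nk+r)$, $0\le r<n$. Let $\mathcal A^{m\times n}$ be the Banach space of convolutions with summable sequences of $m\times n$ matrices over $\mathbb K$. The analysis operators of filter banks are exactly the elements of $\mathcal A^{m\times n}$, and we identify a filter bank with its analysis operator.

By Wiener's lemma, an element of $\mathcal A^{n\times n}$ is invertible in this algebra if and only if the determinant of its symbol has no zero on the unit circle. If $P$ is the analysis operator of the frame $\Phi$, then
$$D_\Phi=\{A\in\mathcal A^{m\times n}:P^*A=I\},$$
and this set contains $A_0=P(P^*P)^{-1}$.

**Lemma 3.1.** *Let $\mathcal S\subseteq\mathcal A^{m\times n}$ be invariant under right multiplication by invertible elements of $\mathcal A^{n\times n}$. Then $\mathcal S\cap D_\Phi$ is dense in $D_\Phi$ if and only if $\mathcal S$ is dense in $\mathcal A^{m\times n}$.*

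*Proof.* The invertible elements are dense in $\mathcal A^{n\times n}$. Indeed, approximate a symbol by a Laurent polynomial $H(z)$ whose determinant is not identically zero, and replace it by $H(rz)$ for a suitable real $r$ near $1$. Since $P^*(A+A_0H)=P^*A+H$, the open set
$$\mathcal G=\{A:P^*A\text{ is invertible}\}$$
is dense in $\mathcal A^{m\times n}$.

The map $A\mapsto(A(P^*A)^{-1},P^*A)$ is a homeomorphism of $\mathcal G$ onto the product of $D_\Phi$ and the group of invertible elements. It carries $\mathcal S\cap\mathcal G$ onto the product of $\mathcal S\cap D_\Phi$ and that group. ∎

Below the threshold we construct an open set of filter banks that fail phase retrieval. For $4n-5$ vectors in $\mathbb C^n$, such a set was obtained by Li [15] from the implicit function theorem. Here there are infinitely many equations, and the two signals must also decay.

**Proposition 3.2.** *If $m<\kappa n$, then some nonempty open subset of $\mathcal A^{m\times n}$ consists of filter banks that fail phase retrieval on $\ell^2(\mathbb Z,\mathbb K)$.*

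*Proof.* Deleting filters preserves failure, so we may assume $m=\kappa n-1$.

*Real case.* Let $Af=(f_0,f_1,\dots,f_{n-1},f_1,\dots,f_{n-1})$, and let $A'$ be near $A$. The first $n$ rows of $A'$ form an invertible operator. Choose $u$ whose outputs in these rows vanish, except for a nonzero value in the first row at time $0$. The first row and the last $n-1$ rows also form an invertible operator. Choose $\tilde u$ whose outputs in these rows vanish, except for a nonzero value in the first row at time $1$. Then $A'u$ and $A'\tilde u$ have disjoint supports, so $u+\tilde u$ and $u-\tilde u$ have the same measurements.

*Complex case.* Let $\omega=e^{2\pi\mathrm i/3}$ and $(Sf)(k)=f(k+1)$. Choose polynomials $B_1,\dots,B_4$ of degree at most one for which the pairs $(B_j(\omega),B_j(\bar\omega))$ are $(1,\pm1)$ and $(\mathrm i,\pm\mathrm i)$. Let $A$ have the $4n-1$ outputs
$$f_0,\qquad(1+S)f_0,\qquad(1+\mathrm iS+\mathrm iS^2)f_0,\qquad f_r+B_j(S)f_0\quad(1\le r<n,\ j\in I_4).$$

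The unknown is $x\in\ell^\infty(\mathbb Z,\mathbb R^{4n-1})$. It consists of real sequences $\rho,\xi,\xi'$ and complex sequences $\eta_r,\eta_r'$ for $1\le r<n$. Define $\theta$ by $\theta(0)=0$ and $S\theta-\theta=\xi$, and define $\theta'$ from $\xi'$ in the same way. Put
$$f^x_0(k)=\omega^ke^{\mathrm i\theta(k)},\qquad g^x_0(k)=\bar\omega^ke^{\rho(k)+\mathrm i\theta'(k)},\qquad f_r^x=\eta_rf^x_0,\qquad g^x_r=\eta_r'g^x_0,$$
and, entrywise,
$$F_0(x)=\log|Af^x|-\log|Ag^x| .$$
At $x=0$, corresponding outputs have the same modulus, which is $1$ or $\sqrt2$. For small $x$, the value $F_0(x)(k)$ is a fixed smooth function of $x(k),x(k+1),x(k+2)$. Thus $F_0(x)=Gx+O(\|x\|_\infty^2)$ for a convolution operator $G$.

Differentiating shows that $G$ is block triangular with respect to the ordered variables $\rho$, $\xi+\xi'$, $\xi-\xi'$, $(\eta_r,\eta_r')$. Its diagonal terms are
$$-\rho,\qquad-\tfrac{\sqrt3}2(\xi+\xi'),\qquad\tfrac14(2+S)(\xi-\xi'),\qquad\big(\operatorname{Re}(\eta_r\mp\eta_r'),\ \operatorname{Im}(\eta_r\mp\eta_r')\big).$$
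Hence $G$ has an inverse given by a summable convolution. Fix a small $\delta>0$ such that, on the ball $\mathcal B=\{\|x\|_\infty\le\delta\}$, all outputs have modulus at least $1/2$ and
$$\|x-G^{-1}F_0(x)\|_\infty\le\delta/2 .$$

Now let $E\in\mathcal A^{m\times n}$, put $e(k)=\|E(k)\|$, and suppose $\sum_ke(k)<\varepsilon$. Define
$$c=\sum_{j\ge0}(e/\varepsilon)^{*j}*c_0,\qquad c_0(k)=(1+\varepsilon)^{-|k|}.$$
This sequence is positive and summable. It satisfies $e*c\le\varepsilon c$, and the ratio of any two neighbouring terms is at most $1+\varepsilon$. Consequently
$$\frac{(A+E)(cf^x)(k)}{c(k)}=Af^x(k)+O(\varepsilon)$$
uniformly in $k$, $E$ and $x\in\mathcal B$, and the same holds for $g^x$. For small $\varepsilon$ it follows that
$$F(x):=\log|(A+E)(cf^x)|-\log|(A+E)(cg^x)|=F_0(x)+O(\varepsilon).$$

Therefore $x\mapsto x-G^{-1}F(x)$ maps $\mathcal B$ into itself when $\varepsilon$ is small. In the product topology $\mathcal B$ is compact and convex, and this map is continuous by dominated convergence. The Schauder–Tychonoff theorem gives $x\in\mathcal B$ with $F(x)=0$.

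The summable sequences $cf^x$ and $cg^x$ thus have the same measurements under $A+E$. They are not proportional, since the ratios of consecutive terms of their first components are near $\omega$ and $\bar\omega$ respectively. ∎

**Theorem 3.3.** *Let $\Phi$ be a filter bank frame for $\ell^2(\mathbb Z,\mathbb K)$ with $m$ summable filters and step $n$.*

*(i) If $m>\kappa n$, then $PD_\Phi$ is a dense $G_\delta$ subset of $D_\Phi$. Moreover, the filter banks that do phase retrieval on all of $\ell^\infty(\mathbb Z,\mathbb K)$ form a dense $G_\delta$ set both in $D_\Phi$ and in $\mathcal A^{m\times n}$.*

*(ii) If $m<\kappa n$, then $PD_\Phi$ is not dense in $D_\Phi$.*

*(iii) For every $m$, the set $PD_\Phi$ has empty interior in $D_\Phi$.*

*Proof.* Phase retrieval on $\ell^2$ or $\ell^\infty$, and also its failure, are invariant in the sense of Lemma 3.1. So it suffices to prove the corresponding statements in $\mathcal A^{m\times n}$.

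(i) Let $p\in\{2,\infty\}$. For $r\in\mathbb N$, let $\mathcal F_r$ be the set of those $A$ for which there are $f,g$ in the unit ball of $\ell^p$ with $|Af|=|Ag|$ and
$$\max_{|y|,|z|\le r}\big|f(y)\overline{f(z)}-g(y)\overline{g(z)}\big|\ge1/r .$$
The union of the $\mathcal F_r$ is the set of filter banks that fail phase retrieval on $\ell^p$.

Each $\mathcal F_r$ is closed. Indeed, suppose $A_j\to A$, with corresponding pairs $f_j,g_j$. A subsequence of these pairs converges pointwise to a pair $f,g$ in the unit ball. Since the filters converge in $\ell^1$, the outputs converge pointwise. Thus $A\in\mathcal F_r$.

Let $R\ge\max(r,n)$. By Theorem 2.4, after a translation, generic filters supported in $[-R,R]$ lie outside $\mathcal F_r$. As $R$ varies, such filters are dense. Hence $\mathcal F_r$ is nowhere dense, and Baire's theorem proves (i).

(ii) This follows from Proposition 3.2.

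(iii) Filters of finite length are dense, and they all fail phase retrieval. They cannot distinguish the sum from the difference of two unit impulses that are far apart. ∎

Part (iii) shows that the openness in Theorem 1.3 does not extend to this setting. Part (i) has the following consequence for phaseless sampling. Let $\mathcal W$ be the Banach space of continuous functions $\varphi:\mathbb R\to\mathbb K$ with $\sum_k\max_{[k,k+1]}|\varphi|<\infty$.

**Corollary 3.4.** *Let $q>\kappa$ be rational. For all $\varphi$ in a dense $G_\delta$ subset of $\mathcal W$, every function $\sum_yc(y)\varphi(\cdot-y)$ with $c\in\ell^\infty(\mathbb Z,\mathbb K)$ is determined, up to a unimodular constant, by its magnitudes on $q^{-1}\mathbb Z$.*

*Proof.* Write $q=m/n$ in lowest terms. The sample at $nk+i/q$ equals $\langle c,\psi_{i,k}\rangle$, where $\psi_i(s)=\overline{\varphi(i/q-s)}$. The points $i/q-s$, with $i\in I_m$ and $s\in\mathbb Z$, run once through $m^{-1}\mathbb Z$. So $\varphi\mapsto(\psi_i)$ is a continuous real linear map onto $\ell^1(\mathbb Z)^m$, and it is therefore open. Take the preimage of the set in Theorem 3.3(i). ∎

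**Remark 3.5.** Sampling at the Nyquist rate identifies a Paley–Wiener space with $\ell^2(\mathbb Z)$. Theorem 3.3 therefore recovers every complex bandlimited signal from magnitudes of filter outputs, at any total rate that is a rational multiple greater than four of the Nyquist rate. No exceptional set or reference signal is needed; compare [18].

**Remark 3.6.** At $m=\kappa n$, Examples 2.6 and 2.7 settle the problem for filters of finite length and arbitrary sequences. They do not decide whether $PD_\Phi$ is dense, and we leave this case open.

## 4. Phase Retrieval Dual Gabor Frames

In this section we apply the same valuation in several variables. We do not try to optimize the constant.

Let $\Lambda=B\mathbb Z^{2d}$ be a lattice in $\mathbb R^{2d}$, and let $\pi_k$ be the time-frequency shift by $Bk$ on complex $L^2(\mathbb R^d)$. Then $\pi_k\pi_s=\overline{\chi(k,s)}\,\pi_{k+s}$ with $|\chi(k,s)|=1$. The *Gabor system* with windows $\psi_1,\dots,\psi_m$ is $\{\pi_k\psi_i\}$. We take the windows in Feichtinger's algebra $S_0$ and use two standard facts.

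- For $\phi,\psi\in S_0$, the operator $f\mapsto\sum_k\langle f,\pi_k\phi\rangle\pi_k\psi$ commutes with all $\pi_k$. On both $L^2$ and $S_0$ the series converges, and the operator has norm at most $C_\Lambda\|\phi\|_{S_0}\|\psi\|_{S_0}$ [9].
- The canonical dual of a Gabor frame with finitely many windows in $S_0$ has its windows in $S_0$ [11, 16].

Let $p$ be the least number of windows in $S_0$ that generate a frame on $\Lambda$. For example, the Gaussian shows that $p=1$ when $d=1$ and $\Lambda$ has density greater than one [9].

**Theorem 4.1.** *Let $m\ge4\cdot10^{2d}p$. The $m$-tuples of windows whose Gabor system on $\Lambda$ does phase retrieval in $L^2(\mathbb R^d)$ form a dense $G_\delta$ subset of $S_0^m$. For every Gabor frame on $\Lambda$ with $m$ windows in $S_0$, the phase retrieval dual windows form a dense $G_\delta$ subset of its dual windows in $S_0^m$.*

*Proof.* Let $e_1,\dots,e_p\in S_0$ generate a frame, and put $c_f(y,l)=\langle f,\pi_ye_l\rangle$. The map $f\mapsto c_f$ is injective. Write $C_R=\{-R,\dots,R\}^{2d}\times I_p$. By the two facts above, the windows
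$$\psi_i=\sum_{(s,l)\in C_R}\overline{a_i(s,l)}\,\pi_se_l\qquad(R\in\mathbb N)$$
are dense in $S_0$. They satisfy
$$\langle f,\pi_k\psi_i\rangle=\sum_{(s,l)\in C_R}a_i(s,l)\,\chi(k,s)\,c_f(k+s,l).$$

Fix $r$. We claim that, for all large $R$ and generic $a$, equal measurements of $f$ and $g$ force $Q=c_f\otimes\overline{c_f}-c_g\otimes\overline{c_g}$ to vanish on $C_r\times C_r$.

We use only the measurements with $k\in\Omega=\{r-R,\dots,R-r\}^{2d}$. For these $k$ we have $C_r\subseteq k+C_R\subseteq C_{2R}$. Suppose the claim fails. As in Step 1 of Theorem 2.4, we obtain a solution $Q$ on $C_{2R}\times C_{2R}$ with algebraically independent coefficients. It has rank at most two and is nonzero on $C_r\times C_r$. Construct the valuation of Step 2, with $|s|^2$ in place of $s^2$, and form the reductions with the weights $w(y-k)$, where
$$w(s)=\sum_{j=1}^{2d}\big(s_j^2+M\operatorname{dist}(s_j,[-R,R])\big).$$
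The factors $\chi$ are nonzero complex constants and do not affect transcendence degrees. So, as in (2.6), $t(Q_k)\ge m$ for every $k\in\Omega$.

Fix a direction $j$. Let $\alpha(u)$ and $\beta(u)$ now be the least and the greatest $j$th coordinate on the support of $u$. On $V_k\setminus\{0\}$, let $\alpha_1\le\alpha_2$ be the extreme values of $\alpha$, and let $\beta_1\le\beta_2$ be those of $\beta$. Put
$$d_j(k)=(\beta_1-\alpha_1)+(\beta_2-\alpha_2),$$
and define $\tilde d_j(k)$ from $\tilde V_k$ in the same way.

The $j$th coordinates on the support of $V_k$ lie in $[\alpha_1,\beta_1]\cup[\alpha_2,\beta_2]$. Indeed, choose $u',u''$ as in Lemma 2.2. Either they span $V_k$, or they are proportional and the two intervals overlap. Thus the support of $V_k$ has at most $p\prod_j(d_j(k)+2)$ points.

The proofs of Lemma 2.3(i) and (ii) apply without change along each line of $\Omega$ in direction $j$, whether $V$ has dimension one or two. By telescoping, the sum of $d_j+\tilde d_j$ along such a line is at most $16R$. Hence the average over $\Omega$ of $\sum_j(d_j+\tilde d_j)$ is at most
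$$\frac{2d\cdot16R}{2R-2r+1},$$
which is less than $16d+1$ for large $R$.

So this integer sum is at most $16d$ for some $k$. By the inequality of arithmetic and geometric means, the supports of $V_k$ and $\tilde V_k$ then have at most $10^{2d}p$ points each. Write $Q_k$ as a sum of at most two matrices of rank one, and normalize one entry of one factor to be $1$. This gives $t(Q_k)<4\cdot10^{2d}p\le m$, a contradiction. The claim follows.

Let $\mathcal F_r$ be the set of tuples of windows for which some $f,g$ in the unit ball of $L^2$ have equal measurements and $\max_{C_r\times C_r}|Q|\ge1/r$. This set is closed by weak compactness of the ball, and it is nowhere dense by the claim. Phase retrieval fails exactly on the union of the $\mathcal F_r$, so Baire's theorem proves the first assertion.

Finally, let $\phi_1,\dots,\phi_m$ be the windows of the given frame, and put
$$H_\psi f=\sum_{i,k}\langle f,\pi_k\phi_i\rangle\pi_k\psi_i .$$
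The tuple $\psi$ is dual to $\phi$ exactly when $H_\psi=I$. Approximate a given dual tuple by phase retrieval tuples $\psi$. Then $H_\psi$ tends to $I$ on both $L^2$ and $S_0$. The windows $H_\psi^{-1}\psi_i$ are dual to $\phi$ and tend to the given dual. Their Gabor system is the image of $\{\pi_k\psi_i\}$ under $H_\psi^{-1}$, so it does phase retrieval. This proves density, and the $G_\delta$ property passes to the subset of dual windows. ∎
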